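# Stochastic Gradient Methods with Unclipped Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled SARAH and Scaled L-SVRG divide the gradient by a moving average, with momentum $\beta$, of Hutchinson's estimates of the Hessian diagonal. The average is clipped from below at a level $\alpha$, and the known guarantees need a step size proportional to $\alpha$. We ask whether the clipping is necessary. For strongly convex quadratic finite sums with exact Hessian-vector products, the answer depends on the arithmetic of $\beta$. If the Bernoulli convolution with parameter $\beta$ has a bounded density, both methods converge linearly, almost surely, with step sizes independent of $\alpha$, including $\alpha=0$. This covers $\beta=1/2$ and almost every $\beta>2^{-1/2}$. If $\beta<1/2$, or if $1/\beta$ is a Pisot number below $2$ such as the golden ratio, there is a two-dimensional problem on which the unclipped methods diverge for every sufficiently small step size. In expectation, clipping is necessary for every $\beta$.

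## 1 Introduction

We study the finite-sum problem
$$
\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{j=1}^n f_j(w)\Big\},\tag{1}
$$
with minimizer $w^*$ and optimal value $P^*$.

Several methods for (1) rescale the gradient by a randomized estimate of the Hessian diagonal (Bekas et al., 2007). Among them are AdaHessian (Yao et al., 2021), OASIS (Jahani et al., 2022), and the Scaled SARAH and Scaled L-SVRG methods of Sadiev et al. (2022). The estimate can be close to zero even when the Hessian is well conditioned, so it is kept above a level $\alpha$.

This safeguard is costly in theory. Sadiev et al. prove linear convergence for every momentum $\beta$, but only for step sizes $\eta=O(\alpha)$, while their experiments use $\alpha$ as small as $10^{-7}$. They argue informally that the restriction is needed when $\beta=0$, suggest that $\beta\approx1$ could remove it, and leave the role of $\beta$ for future work. The later analyses of Pasechnyuk et al. (2022, 2023) also require the preconditioner to stay comparable to the Hessian or to keep a margin from zero. We know of no analysis in which a Hutchinson preconditioner may come arbitrarily close to zero.

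Without clipping, the steps have no finite variance, so it is natural to study almost sure rates. Altschuler and Parrilo (2024), following earlier work on quadratics, do this for gradient descent with bounded, independent, scalar step sizes on separable functions. There the problem reduces to one dimension. Here the steps are unbounded and correlated in time, and the update matrices do not commute.

Our divergent examples are weakly coupled $2\times2$ products, similar to those of Derrida and Hilhorst (1983) and Genovese et al. (2017). The principle that rare large excursions determine the Lyapunov exponent comes from that work. It treats independent matrices with nonnegative entries, whereas our main difficulty is cancellation between signed terms.

### 1.1 Notation and Assumptions

Both methods of Sadiev et al. take the step
$$
w_{t+1}=w_t-\eta\hat D_t^{-1}v_t,\qquad v_0=\nabla P(w_0),
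$$
with $\hat D_t$ defined in Section 2. At each step an independent coin calls for a *refresh* with probability $p\in(0,1]$, and an index $i$ is drawn at random.

- In Scaled SARAH, $v_{t+1}=\nabla P(w_{t+1})$ at a refresh. Otherwise $v_{t+1}=v_t+\nabla f_i(w_{t+1})-\nabla f_i(w_t)$.
- In Scaled L-SVRG, a refresh moves the reference point $\bar w$ to $w_t$. In all cases $v_{t+1}=\nabla f_i(w_{t+1})-\nabla f_i(\bar w)+\nabla P(\bar w)$.

**Assumption 1 (Quadratic finite sum).** Each $f_j$ is quadratic, possibly nonconvex, with Hessian $H_j$ satisfying $\|H_j\|\le L$. The average $H$ of the $H_j$ satisfies $H\succeq\mu I$ for some $\mu>0$.

Let $\eta_{\rm as}(\alpha)$ be the supremum of all $\bar\eta\ge0$ such that $w_t\to w^*$ almost surely for every $0<\eta\le\bar\eta$ and every $w_0$. Define $\eta_{\rm E}(\alpha)$ in the same way for the criterion $\mathbb E[P(w_t)-P^*]\to0$. The results of Sadiev et al. bound both from below by a constant times $\alpha$.

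The positive constants $c,C$ may change from line to line. They may depend on the problem, on $\beta$ and on $p$, but never on $\eta$ or $\alpha$.

### 1.2 Contributions

Table 1 summarizes the results.

| Criterion | Momentum $\beta\in(0,1)$ | Step-size threshold | Reference |
|---|---|---|---|
| Either | any | at least $c\alpha$ | Sadiev et al. |
| Almost sure | $\nu_\beta$ has a bounded density | **at least $\eta_0>0$, uniformly in $\alpha$** | Corollary 1 |
| Almost sure | $\beta<1/2$, or $1/\beta<2$ is Pisot | **$\alpha^{1+o(1)}$ on one problem** | Corollary 2 |
| Expectation | any | at most $3\alpha$ on one problem | Theorem 3 |

*Table 1: Thresholds with exact Hessian-vector products. The measure $\nu_\beta$ is defined in Section 2.*

- **Convergence without clipping.** We give a condition on the law of the preconditioner near zero under which the step size need not depend on $\alpha$. It applies to any Hessian batch size.
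- **The role of $\beta$.** The set of $\beta$ for which clipping can be dropped has smallest element $1/2$ and is not an interval. It contains $0.707\ldots$ and $0.793\ldots$, but not $0.618\ldots$ or $0.754\ldots$
- **Sparse data.** For a problem with a rare feature and sampled Hessians, we find the exact threshold in $\beta$.

**Paper outline.** Section 2 describes the preconditioner. Sections 3 and 4 state the convergence and divergence results, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Diagonal Preconditioner

Let $z_t$ be independent Rademacher vectors and $\mathcal J_t$ independent batches of a fixed size, with average Hessian $H_{\mathcal J_t}$. For $\beta\in(0,1)$ the preconditioner is
$$
S_t=\operatorname{diag}(z_t\odot H_{\mathcal J_t}z_t),\qquad D_t=\beta D_{t-1}+(1-\beta)S_t,\qquad (\hat D_t)_{ii}=\max\{\alpha,|(D_t)_{ii}|\}.
$$
We have $\|S_t\|\le\Gamma:=\sqrt d\,L$, and we allow $0\le\alpha\le\Gamma$. Unless stated otherwise, the average is in its steady state, $D_t=(1-\beta)\sum_{k\ge0}\beta^kS_{t-k}$.

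The *Bernoulli convolution* $\nu_\beta$ is the law of $(1-\beta)\sum_{k\ge0}\pm\beta^k$ with independent fair signs. Suppose the Hessian-vector products are exact, that is, $\mathcal J_t=[n]$. For fixed $i$, the products $z_{t,i}z_{t,j}$ with $j\ne i$ are independent signs. Therefore
$$
(D_t)_{ii}=H_{ii}+\sum_{j\ne i}H_{ij}B_{ij},\qquad (B_{ij})_{j\ne i}\text{ independent with law }\nu_\beta.\tag{2}
$$
So the fine structure of $\nu_\beta$ determines how often the methods take very long steps.

We call $\beta$ **safe** if $\inf_{0\le\alpha\le\Gamma}\eta_{\rm as}(\alpha)>0$ for both methods, every $p$, and every problem satisfying Assumption 1, when $\mathcal J_t=[n]$.

## 3 Convergence without Clipping

**Assumption 2 (Small-ball condition).** For every $i$ and every $r>0$, $\ \mathbb P(|(D_0)_{ii}|\le r)\le Cr$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is $\eta_0>0$ such that, for every $0<\eta\le\eta_0$, every $\alpha\in[0,\Gamma]$ and every $w_0$, both methods satisfy*
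$$
\limsup_{t\to\infty}\frac1t\log\big(P(w_t)-P^*\big)\le-\frac{\eta\mu}{\Gamma}\qquad\text{almost surely.}
$$
*The same holds from any initial $D_0$ with $\|D_0\|\le\Gamma$, provided no division by zero occurs.*

The rate $\eta\mu/\Gamma$ is the one that Sadiev et al. obtain for $\eta=O(\alpha)$. Steps that violate the descent condition occur with frequency $O(\eta)$, which is the same order as the progress per step. Reducing $\eta$ therefore does not make them rare enough to ignore. The proof shows that a coordinate taking such steps also takes many moderately long ones. These keep its partial derivative small, so the very long steps do little harm.

**Corollary 1.** *If $\nu_\beta$ has a bounded density, then $\beta$ is safe. In particular, $2^{-1/k}$ is safe for every integer $k\ge1$, and so is every $\beta\in(2^{-1/2},1)$ outside a set of Hausdorff dimension zero.*

Recent preprints supply more explicit values. Kittle and Kogler (2026) obtain continuous densities for rationals sufficiently close to $1$ in terms of their denominator. The $L^2$ criterion of Cheng et al. (2026) gives a bounded density for every rational $\beta\in(2^{-1/2},1)$; see Appendix C. Granting that criterion, all four constants tested by Sadiev et al. ($0.95$, $0.99$, $0.995$, $0.999$) are safe.

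## 4 Divergence without Clipping

Divergence occurs when the new samples cancel exactly, and do so more often than the moving average can tolerate.

**Assumption 3 (Resonance).** We have $d=2$, $v_t=\nabla P(w_t)$, and
$$
H=\begin{pmatrix}a&h\\h&a+b\end{pmatrix},\quad h>0,\qquad S_t=\operatorname{diag}(\zeta_t,\ \zeta_t+b),
$$
where $\zeta_t$ is not constant and $\zeta_t+b>0$. The sums $X_k=(1-\beta)\sum_{j=0}^{k-1}\beta^j\zeta_{-j}$ satisfy:

(a) $\mathbb P(X_{k_0}=0)>\beta^{k_0}$ for some $k_0\ge1$;

(b) for some $c_*\in(0,1)$ and all $k$, every nonzero value of $X_k$ has modulus at least $c_*^k$.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, and let $\varepsilon>0$. There is $\eta_1>0$ such that, whenever $0<\eta\le\eta_1$ and $0\le\alpha\le\eta^{1+\varepsilon}$, for Lebesgue-almost every $w_0$,*
$$
\lim_{t\to\infty}\frac1t\log\|w_t-w^*\|>0\qquad\text{almost surely.}
$$

If all the $f_j$ are equal, both methods use exact gradients for every $p$. We take their common Hessian to be
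$$
H(a)=\begin{pmatrix}a&1\\1&a+1/a\end{pmatrix}.
$$
Recall that a Pisot number is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

**Corollary 2.** *Let $\beta<1/2$, or let $1/\beta\in(1,2)$ be a Pisot number. There is $a\in(0,1]$ such that, on $H(a)$,*
$$
\eta_{\rm as}(0)=0,\qquad \eta_{\rm as}(\alpha)=\alpha^{1+o(1)}\quad(\alpha\to0).
$$
*In particular, $\beta$ is not safe. One can take $a=1$ for $\beta<1/2$, and $a=1/(4+\sqrt5)$ for $\beta=(\sqrt5-1)/2$.*

When Hessians are sampled, sparsity produces the same effect for $\beta$ close to $1$.

**Corollary 3.** *Let $f_j(w)=\frac12w_2^2+\frac{o_j}2(w_1+w_2)^2$, where $o_j\in\{0,1\}$ and $w_1,w_2$ are the coordinates of $w$. Let $s>0$ be the probability that a Hessian batch contains an index with $o_j=1$. For Scaled SARAH with $p=1$,*
$$
\inf_{0\le\alpha\le\Gamma}\eta_{\rm as}(\alpha)>0\quad\Longleftrightarrow\quad\beta\ge1-s/2 .
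$$

Finally, Theorem 1 has no analogue in expectation.

**Theorem 3.** *On $H(1)$ we have $\eta_{\rm E}(\alpha)\le3\alpha$ for every $\beta\in(0,1)$ and $\alpha\in(0,1]$.*

## 5 Discussion

- The restriction $\eta=O(\alpha)$ of Sadiev et al. is sharp for their criterion, however close $\beta$ is to $1$. For safe $\beta$, it is caused by atypical runs.
- The convergence of Adam is also known to depend on its momentum parameters (Reddi et al., 2018). Here the dependence is not monotone. The variance of $D_t$ decreases as $\beta$ grows, so variance cannot decide whether clipping is needed.
- The divergent examples rely on exact cancellation. Adding $\frac\lambda2\|w\|^2$ to each $f_j$ shifts $D_t$ by $\lambda I$. Assumption 2 then holds for almost every $\lambda>0$, because the maximal function of a finite measure is finite almost everywhere. The resulting $\eta_0$ depends on $\lambda$.
- The results concern quadratics, and we do not give explicit values of $\eta_0$ or $\eta_1$. The classification of $\beta$ is also incomplete. We do not decide parameters for which neither a bounded density nor a resonance is available.

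## 6 Conclusion

Whether Hutchinson's preconditioner needs clipping depends on the mass that a self-similar measure places near zero. A linear bound on this mass removes $\alpha$ from the step size. A polynomial excess caused by exact cancellations makes all small step sizes diverge. Explicit constants and non-quadratic losses are natural next steps.

## A Convergence without Clipping

Throughout the appendix we translate so that $w^*=0$. Put
$$
y_t=H^{1/2}w_t,\quad h_i=H^{1/2}e_i,\quad \gamma_{t,i}=\eta/(\hat D_t)_{ii},\quad\gamma_t=\max_i\gamma_{t,i},\quad A_t=\sum_i\gamma_{t,i}h_ih_i^T .
$$
Let $u_t=\|v_t-Hw_t\|$ for Scaled SARAH and $u_t=2L\|w_t-\bar w\|$ for Scaled L-SVRG. Let $\chi_t=0$ at a refresh and $\chi_t=1$ otherwise. For both methods, $\|v_t-Hw_t\|\le u_t$ and $u_{t+1}\le\chi_tu_t+2L\|w_{t+1}-w_t\|$. Hence
$$
\|y_{t+1}-y_t+A_ty_t\|\le C\gamma_tu_t,\qquad 0\le u_{t+1}\le\chi_tu_t+C\|A_ty_t\|+C\gamma_tu_t.\tag{3}
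$$
We use nothing else about the methods.

Define geometric variables $\omega_t$ by $\omega_t=1+\chi_t\omega_{t+1}$. They are independent of the preconditioner. For $F\subseteq[d]$, let $\Pi_F$ be the orthogonal projection onto $\operatorname{span}\{h_i:i\in F\}$, and set
$$
V_t=\|y_t\|^2+\omega_tu_t^2,\qquad V_t^F=\|\Pi_Fy_t\|^2+\omega_tu_t^2,\qquad\gamma_t^\circ=\sum_{i\notin F}\gamma_{t,i}.
$$

**Lemma 1 (Descent lemma).** *For a suitable constant $C_1\ge1$ and $\theta_t=C_1\omega_{t+1}\gamma_t$,*
$$
V_{t+1}\le(1+\theta_t^2)V_t-2y_t^TA_ty_t-\tfrac12u_t^2,\tag{4}
$$
$$
\sqrt{V_{t+1}^F}\le\sqrt{(1+\theta_t^2)V_t^F}+C\omega_{t+1}\gamma_t^\circ\sqrt{V_t}.\tag{5}
$$

*Proof.* Expanding the squares with (3) and using $\chi_t\omega_{t+1}=\omega_t-1$ gives
$$
V_{t+1}\le V_t-2y_t^TA_ty_t-u_t^2+C\omega_{t+1}\gamma_tu_t\sqrt{V_t}+C\omega_{t+1}\gamma_t^2V_t.
$$
Young's inequality yields (4).

For (5), let $A_t^F$ consist of the terms of $A_t$ with $i\in F$, so that $A_t^Fy_t=A_t^F\Pi_Fy_t$. The pair $(\Pi_Fy_t,u_t)$ satisfies (3) with $A_t^F$, up to additive errors $C\gamma_t^\circ\|y_t\|$. Repeat the computation and apply the triangle inequality. ∎

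Let $N=\lceil\Gamma/(\eta\mu)\rceil$, $\psi(x)=\log(1+x^2)$ and $\Psi=\sum_{t=0}^{N-1}\psi(\theta_t)$.

**Lemma 2.** *For $\eta\le1$ we have $\mathbb P(\theta_t>x)\le C\eta/x$ and $\mathbb E\Psi^2\le C$.*

*Proof.* Assumption 2 gives $\mathbb P(\gamma_t>x)\le C\eta/x$, and the first claim follows.

The matrix $D_k$ is within $2\Gamma\beta^k$ of a steady-state copy that is independent of $D_0$. Therefore
$$
\mathbb P(\gamma_0>x,\gamma_k>x')\le C\min\Big\{\frac\eta{x'},\ \frac\eta x\Big(\frac\eta{x'}+\beta^k\Big)\Big\}\le\frac{C\eta^2}{xx'}+\frac{C\eta\beta^{k/2}}{\sqrt{xx'}}.
$$
Integrating against $\psi'(x)\psi'(x')$ gives $\mathbb E[\psi(\gamma_0)\psi(\gamma_k)]\le C\eta^2+C\eta\beta^{k/2}$. Finally, $\psi(\theta_t)\le C\omega_{t+1}^2\psi(\gamma_t)$, and we sum over pairs of times. ∎

**Proof of Theorem 1.** Let $Z$ be the supremum of $V_N$ over all sequences satisfying (3) with $V_0=1$. It depends only on $(S_t,\chi_t)$. Take any sequence of parameters $(\eta,\alpha)\to(0,\alpha_\infty)$. We show that $Z\le e^{-2}+o_{\mathbb P}(1)$. All bounds below are uniform over the sequences in the supremum.

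By (4) and Lemma 2,
$$
\max_{t\le N}V_t\le e^\Psi,\qquad\sum_{t<N}\big(2y_t^TA_ty_t+\tfrac12u_t^2\big)\le1+e^{2\Psi}=O_{\mathbb P}(1).\tag{6}
$$
Let $F$ be the set of $i$ with $\mathbb E[1/\max\{\alpha_\infty,|(D_0)_{ii}|\}]=\infty$. It is empty unless $\alpha_\infty=0$.

*Step 1: coordinates outside $F$ move slowly.* Eventually $\omega_{t+1}\gamma_t^\circ\le\eta U_t$ for a fixed stationary, ergodic, integrable sequence $U_t$. Fix $\sigma>0$. By the ergodic theorem, uniformly over intervals $I\subseteq[0,N]$ of length at most $2\sigma N$,
$$
\sum_{t\in I}\omega_{t+1}\gamma_t^\circ\le C\sigma+o_{\mathbb P}(1).\tag{7}
$$
In particular, $\max_{t\le N}\omega_{t+1}\gamma_t^\circ=o_{\mathbb P}(1)$.

*Step 2: coordinates in $F$ are nearly minimized.* Fix $G>0$. Choose $M$ with $\mathbb E\min\{M,1/|(D_0)_{ii}|\}\ge2G$ for $i\in F$. Then choose $k$, and finally $M'$, so that a window $[t,t+k)$ has all three of the following properties with probability at least $2/3$:

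- $\sum_s\min\{M,1/|(D_s)_{ii}|\}\ge kG$ for all $i\in F$, where $s$ ranges over the window;
- $\omega_t\le k$;
- $1/|(D_s)_{ii}|\le M'$ for all $i$ and all $s$ in the window.

Cut an interval $[j\sigma N,(j+1)\sigma N]\subseteq[0,N]$ into windows of length $k$. With probability tending to one, at least half of them have these properties. One of those contributes at most $O_{\mathbb P}(1)k/(\sigma N)$ to the sum in (6).

On that window $y_s=y_t+o_{\mathbb P}(1)$, and $\sum_s\gamma_{s,i}\ge\eta kG$ for $i\in F$. Since $\|\Pi_Fy\|^2\le\mu^{-1}\sum_{i\in F}\langle h_i,y\rangle^2$, we obtain
$$
V_t^F\le O_{\mathbb P}(1)/(\sigma G)+o_{\mathbb P}(1),
$$
where the $O_{\mathbb P}(1)$ factor does not depend on $G$. As $G$ is arbitrary, each such interval contains a time at which $V_t^F=o_{\mathbb P}(1)$.

Iterating (5) from these times, with (6) and (7), gives $\sqrt{V_t^F}\le O_{\mathbb P}(1)\sigma+o_{\mathbb P}(1)$ uniformly for $\sigma N\le t\le N$. Letting $\sigma\to0$, we get for every $\sigma_0>0$
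$$
\max_{\sigma_0N\le t\le N}V_t^F=o_{\mathbb P}(1).\tag{8}
$$

*Step 3: long steps are harmless.* Fix $\varepsilon>0$ and call a step long if $\theta_t>\varepsilon$. There are at most $\Psi/\psi(\varepsilon)$ long steps. One occurs before time $\sigma_0N$ with probability at most $C\sigma_0/\varepsilon+o(1)$.

At a later long step, (3), (8) and $\gamma_t\le e^{\Psi/2}$ give
$$
\|y_{t+1}-y_t\|\le C\gamma_t\sqrt{V_t^F}+C\gamma_t^\circ\|y_t\|=o_{\mathbb P}(1),\qquad\omega_{t+1}u_{t+1}^2\le V_{t+1}^F=o_{\mathbb P}(1).
$$
Since $\sigma_0$ is arbitrary, the long steps increase $V$ by $o_{\mathbb P}(1)$ in total.

With probability tending to one, $\omega_t\le\Gamma/(4\eta\mu)$ for all $t\le N$. Also $A_t\succeq(\eta\mu/\Gamma)I$. So at the remaining steps (4) gives $V_{t+1}\le(1-2\eta\mu/\Gamma+\theta_t^2)V_t$. By Lemma 2, the sum of $\theta_t^2$ over these steps has mean at most $C\varepsilon$. Letting $\varepsilon\to0$ proves $Z\le e^{-2}+o_{\mathbb P}(1)$.

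*Step 4: conclusion.* The variable $\log\max\{Z,e^{-2}\}$ lies in $[-2,\Psi]$, so it is uniformly integrable and its mean tends to $-2$. The parameter sequence was arbitrary. Hence there is $\eta_0$ such that this mean is at most $-3/2$ for all $\eta\le\eta_0$ and $\alpha\in[0,\Gamma]$.

Apply the ergodic theorem to consecutive blocks of length $N$, and bound the growth within a block by (6). After reducing $\eta_0$ if necessary,
$$
\limsup_t\frac1t\log V_t\le-\frac3{2N}\le-\frac{\eta\mu}\Gamma .
$$
Since $P(w_t)-P^*\le V_t$, this is the claimed rate.

The proof is unchanged if the supremum defining $Z$ also allows each step length to vary in $[\max\{\gamma_{t,i}/2,\eta/\Gamma\},2\gamma_{t,i}]$. Another choice of $D_0$ changes $D_t$ by at most $2\Gamma\beta^t$. By Borel–Cantelli, the steady-state entries eventually exceed $t^{-2}$ in modulus. So the step lengths eventually lie in this range, which proves the last claim. ∎

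## B Divergence without Clipping

In this section $\eta$ is small, $D_t$ denotes the first diagonal entry, and $K=\max|\zeta_t|$. For $s\le t$ put
$$
X_{s,t}=(1-\beta)\sum_{s<u\le t}\beta^{t-u}\zeta_u,\qquad\text{so that}\qquad D_t=X_{s,t}+\beta^{t-s}D_s .
$$
Write $s\sim t$ if $X_{s,t}=0$. Since $X_{r,t}=X_{s,t}+\beta^{t-s}X_{r,s}$, this defines an equivalence relation. We call its classes *clusters*. Along a cluster, $D_t$ decays geometrically. Set
$$
q=\mathbb P(0\sim k_0),\qquad\vartheta=\frac{\log q}{k_0\log\beta}\in(0,1),\qquad\rho=\mathbb P(|D_0|\le\eta).
$$

### B.1 The preconditioner near zero

The first estimate below is standard for self-similar measures; compare Feng and Lau (2009).

**Lemma 3.** *There is $\delta>0$ such that, for all $x\in\mathbb R$, $r,\epsilon\in(0,1]$ and $u\ge1$,*
$$
\mathbb P(|D_0-x|\le\epsilon r)\le C\epsilon^\delta\,\mathbb P(|D_0-x|\le r),\qquad\mathbb P(|D_0|\le ur)\le Cu^\vartheta\,\mathbb P(|D_0|\le r).\tag{9}
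$$
*Consequently,*
$$
c\eta^\vartheta\le\rho\le C\eta^\delta,\qquad\mathbb E\min\{1,\eta/|D_0|\}\le C\rho,\qquad\mathbb P(0\sim k)\le C\beta^{\delta k}.\tag{10}
$$

*Proof.* Since $D_0$ is not constant, there are $r_0,c_0>0$ such that every interval of radius $r_0$ has mass at most $1-c_0$. Take the least $k\ge0$ with $2K\beta^k\le r/2$. Given $X_{-k,0}$, the law of $D_0$ is a copy of its unconditional law scaled by $\beta^k\ge cr$. Any such copy that meets $[x-r/2,x+r/2]$ lies in $[x-r,x+r]$. Hence
$$
\mathbb P(|D_0-x|\le cr)\le(1-c_0)\,\mathbb P(|D_0-x|\le r),
$$
and iteration gives the first bound in (9).

The second follows by iterating $\mathbb P(|D_{k_0}|\le\beta^{k_0}r)\ge q\,\mathbb P(|D_0|\le r)$. For (10), use $\vartheta<1$ and the fact that $0\sim k$ forces $|D_k|\le K\beta^k$. ∎

The returns $\{k>0:0\sim k\}$ form a renewal process with finite expected size. So the probability $q_\infty$ of no return is positive.

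### B.2 The multiplier of a cluster

Define
$$
\lambda_t=1-\frac{a\eta}{|D_t|},\qquad\xi_t=\prod_{s\le t,\ s\sim t}\lambda_s,\qquad\tau(u)=\mathbb P(|\xi_0|\ge u).
$$
With $\Lambda=a\eta/|D_0|$, the factors of $\xi_0$ have the form $1-\Lambda\beta^k$ for distinct $k\ge0$. So $|\xi_0|\le1$ when $\Lambda\le2$. The geometric spacing of the factors also gives
$$
|\xi_0|\le e^{C\log^2\Lambda}\ \text{ for }\Lambda\ge2,\qquad\prod_s\min\{1,|\lambda_s|\}\ge c\min_s\min\{1,|\lambda_s|\},\tag{11}
$$
where $s$ ranges over the factors. By (9), $\mathbb P(|\lambda_0|\le\epsilon)\le C\epsilon^\delta\rho$ for $\epsilon\le1/2$.

Part (c) of the next lemma handles cancellation. Adding a multiple of a large $\xi_0$ to a number increases its logarithm on average, whatever the signs.

**Lemma 4.** *There is a constant $R$ such that, for all $u\ge R$, $\epsilon\le1/2$, $x\in\mathbb R$ and $x'\ne0$:*

(a) $\tau(u)\ge c\rho e^{-C\sqrt{\log u}}$, $\ \tau(R)\le C\rho$, *and* $\mathbb E[\log^2|\xi_0|;\,|\xi_0|\ge R]\le C\rho$;

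(b) $\mathbb P(|\xi_0|\ge R,\ |x+x'\xi_0|\le\epsilon|x|)\le C\epsilon^{\delta/2}\rho$;

(c) $\displaystyle\mathbb E\Big[\log\frac{|x+x'\xi_0|}{\max\{|x|,|x'|\}};\ |\xi_0|\ge R\Big]\ge\tau(\max\{R,|x/x'|\})$.

*Proof. The tail decays slowly.* If $|\xi_0|\ge u$ with $u$ large, then (11) gives $\Lambda-1\ge e^{c\sqrt{\log u}}$. Independently, with probability $q$ we have $0\sim k_0$, and then $|\xi_{k_0}|\ge(\Lambda-1)|\xi_0|$. Thus
$$
\tau\big(ue^{c\sqrt{\log u}}\big)\ge q\,\tau(u)\qquad\text{for }u\ge C.\tag{12}
$$

By (9), $\mathbb P(\Lambda\ge4)\ge c\rho$. Some factor of $\xi_0$ has modulus at most $\epsilon$ with probability at most $\sum_k\mathbb P(0\sim k)\,C\epsilon^\delta\rho\le C\epsilon^\delta\rho$. So by (11), with probability at least $c\rho$ we have both $\Lambda\ge4$ and $|\xi_0|\ge c$. Each further return multiplies the modulus by at least $3$. Hence $\tau(R)\ge c_R\rho$ for every fixed $R$.

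Iterating (12) now proves the first bound in (a). The other two follow from (11) and $\mathbb P(\Lambda\ge y)\le Cy^{-\delta}\rho$ for $y\ge1$.

*Anticoncentration.* We claim that, for $u\ge3$ and $\epsilon\le1$,
$$
\mathbb P\big(\big|\log|\xi_0|-\log u\big|\le\epsilon\big)\le C\epsilon^{\delta/2}\,\tau(u/e).\tag{13}
$$
It suffices to treat small $\epsilon$. Let $m$ be the least $k$ with $|X_{-k,0}|\ge2K\beta^k$, which is finite because $D_0\ne0$ almost surely. Then $|X_{-m,0}|\le3K\beta^{m-1}$, and $X_{-k,0}\ne0$ for all $k\ge m$.

Condition on $m$ and $\zeta_{-m+1},\dots,\zeta_0$. This fixes the factors present in $\xi_0$, and $D_{-m}$ keeps its steady-state law. The variable $\Omega=\beta^m/|D_0|\in(0,1/K]$ is a uniformly bi-Lipschitz function of $D_{-m}$. So its law satisfies the first bound in (9) for $r\le1/K$. Moreover $\xi_0=f(\Omega)$, where $f(\omega)=\prod_j(1-\omega/r_j)$ has positive roots.

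The function $\phi=\log|f|$ is concave on each interval without roots. So each such interval contains at most two components of $\{\omega\in[0,1/K]:|\phi(\omega)-\log u|\le\epsilon\}$. Single points have probability zero. Let $I$ be a component of positive length, $\omega_0$ its midpoint, and $\Delta\ge|I|/2$ the distance from $\omega_0$ to the nearest root. Since $|f(\omega_0)|>1$, some root is below $\omega_0$, so $\Delta\le1/K$.

Within distance $\Delta/2$ of $\omega_0$, the quantity $|\phi''|=\sum_j(\omega-r_j)^{-2}$ is within a factor $4$ of $J:=|\phi''(\omega_0)|\ge\Delta^{-2}$. A second difference on the middle half of $I$ gives $J|I|^2\le256\epsilon$. Some point of that middle half has $|\phi'|\le4\epsilon/|I|$.

Take $r=c|I|/\sqrt\epsilon$ with $c$ small. Then $|I|\le r\le\Delta/2$, and Taylor's formula gives $|\phi-\log u|\le1$ on $[\omega_0-r,\omega_0+r]$. Also
$$
\mathbb P(\Omega\in I)\le C\epsilon^{\delta/2}\,\mathbb P(|\Omega-\omega_0|\le r).
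$$
Each point lies in at most two of these enlarged intervals. Summing and removing the conditioning proves (13), which implies (b).

*Proof of (c).* Put $v=|x/x'|$. If $v\le1$, the logarithm is at least $\log(R-1)\ge1$, and we are done.

Otherwise the logarithm is at least $\log\big|1-|\xi_0|/v\big|$. Fix $Q\ge\max\{2e,2/q\}$. By (12), we can choose $R$ so that $\tau(Qu')\ge q\tau(u')$ for all $u'\ge R/(2e)$. Let $u=\max\{R,v\}$, and split the expectation into three ranges.

- The range $|\xi_0|\ge2v$ contributes at least $q\log(Q-1)\,\tau(u)$.
- The range $v/2<|\xi_0|<2v$ occurs only if $v>R/2$. By (13) it contributes at least $-C\tau(v/e)\ge-C\tau(u)/q$.
- The range $R\le|\xi_0|\le v/2$ contributes at least $-2\sum_{j\ge0}Q^{-j}\tau(\max\{R,vQ^{-j-1}\})\ge-4\tau(u)/q$.

Here $C$ does not depend on $Q$ or $R$. Taking $Q$ large proves (c). ∎

### B.3 Products of update matrices

Let $x$ be the second coordinate of $w$, let $g=(Hw)_1$, and put $W=(x,g)^T$. Then $W_{t+1}=M_tW_t$, where
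$$
M_t=\begin{pmatrix}1&0\\0&\hat\lambda_t\end{pmatrix}-\frac{\eta}{a(D_t+b)}\begin{pmatrix}\det H&h\\h\det H&h^2\end{pmatrix},\qquad\hat\lambda_t=1-\frac{a\eta}{\max\{\alpha,|D_t|\}} .
$$
All entries of the subtracted term lie in $[c\eta,C\eta]$.

Let $M_I$ be the ordered product over an interval $I$ of length $k\le c/\eta$, and let $E_I=M_I-\operatorname{diag}(1,\prod_I\hat\lambda_t)$. Expanding in the subtracted terms gives three estimates.

**(E1)** Suppose $Q\ge1$ bounds the product of $|\hat\lambda_t|$ over every subinterval, and $k\eta Q\le c$. Then $\|E_I\|\le Ck\eta Q^2$.

**(E2)** With $\bar\xi=\prod_I\max\{1,|\hat\lambda_t|\}$, we have $\|E_I\|\le Ck\eta\bar\xi$ and $|(E_I)_{11}|\le C(k\eta+k^2\eta^2\bar\xi)$.

**(E3)** Call $I$ *calm* if $\sum_I(1-\hat\lambda_t)\le1/2$. Then all entries of $M_I$ have modulus at most $2$, and both off-diagonal entries have modulus at least $ck\eta$.

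Let $\ell=\lceil\log^2(1/\eta)\rceil$ and $Y_t=\log^+\|M_t^{-1}\|$.

**Lemma 5.** *For $1/\rho\le k\le1/\eta$ and every event $\mathcal B$,*
$$
\mathbb E\Big[\sum_{t=0}^{k-1}Y_t;\ \mathcal B\Big]\le C\ell^2k\rho\sqrt{\mathbb P(\mathcal B)}+1 .
$$

*Proof.* If $|D_t|\le\alpha$, then $|\hat\lambda_t|\ge1$ and $Y_t\le C$. Otherwise $|D_t|\,\|M_t\|\le C$. Also $|D_t|(D_t+b)\det M_t$ is, up to sign, a monic quadratic in $D_t$ on each half-line. Since $\|M_t^{-1}\|=\|M_t\|/|\det M_t|$, (9) gives $\mathbb P(Y_t>y)\le Ce^{-\delta y/2}$. So the terms with $Y_t>\ell$ contribute at most $1$.

When $|D_t|\ge2a\eta$ we have $Y_t\le C\eta/|D_t|$. Hence
$$
\min\{Y_t,\ell\}\le C\ell\min\{1,\eta/|X_{t-\ell,t}|\}.
$$
The right side is $\ell$-dependent, is bounded by $C\ell$, and has mean at most $C\ell\rho$. Its sum has second moment at most $C\ell^3(k\rho)^2$. Apply Cauchy–Schwarz. ∎

### B.4 Proof of Theorem 2

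Let $T=\lceil\rho^{-1}\exp(\log^{2/3}(1/\eta))\rceil$. Then $T\rho=\eta^{-o(1)}$ and $T\eta\le\eta^{1-\vartheta-o(1)}$. We show that every unit vector $W_0$ measurable with respect to $(\zeta_u)_{u\le0}$ satisfies
$$
\mathbb E\log\|W_T\|\ge1.\tag{14}
$$
Applied to consecutive blocks, (14) shows that the top Lyapunov exponent is at least $1/T$. Since $\log\|M_t^{\pm1}\|$ is integrable, the theorems of Oseledets and Fubini then give Theorem 2.

**Step 1: decoupling.** Let $\tilde\xi_t$ be $\xi_t$ recomputed after replacing $(\zeta_u)_{u\le t-\ell}$ by independent copies, drawn afresh for each $t$. Call $t$ a *burst* if $|\tilde\xi_t|\ge R$ and there is no return $t\sim t+k$ with $1\le k\le\ell$. Since $q_\infty>0$, this event has probability between $c\rho$ and $C\rho$.

Let $t^+$ be the first burst after $t+3\ell$. Let $(A_t,B_t)$ be the first row of $M_{[t+2\ell,\,t^+-\ell)}$. Define $(\tilde A_t,\tilde B_t)$ by recomputing this row with fresh copies of $(\zeta_u)_{u\le t+\ell}$. For each $t\ge\ell$,
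$$
W_{t-\ell},\quad\tilde\xi_t,\quad\text{the no-return event at }t,\quad(\tilde A_t,\tilde B_t)\quad\text{are independent.}\tag{15}
$$

**Step 2: a good event.** Fix a sufficiently small constant $\sigma\le\varepsilon$. Put $\kappa=\eta^{1-2\sigma}$ and $T_0=\lceil c_1\rho^{-1}\log(1/\eta)\rceil$, with $c_1$ small in terms of $\sigma$ and $R$. Call $t$ *low* if $|D_t|\le a\eta$; at other times $0<\lambda_t<1$. A probability is *negligible* if it is $O(\eta^c)$.

We show that, outside an event of negligible probability, the following five statements hold on the time range $[-T,3T]$.

**(G1)** *We have $|D_t|\ge\eta^{1+\sigma}$ and $|\lambda_t|\ge\eta^\sigma$. In particular $\hat\lambda_t=\lambda_t$.*

By (9), this fails with probability at most $CT\rho\eta^{\sigma\delta}$.

**(G2)** *Clusters have diameter less than $\ell/2$, and $|\tilde\xi_t/\xi_t-1|\le\eta$. Two times at distance at most $4\ell$, both with $|D|\le\eta^{1-\sigma}$, belong to the same cluster.*

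The diameter bound follows from (10), also for the resampled sequences. Resampling changes the relevant values of $D$ by at most $2K\beta^{\ell/2}$, so (G1) gives the ratio bound.

For the last claim, suppose $|D_s|,|D_{s+k}|\le\eta^{1-\sigma}$ and $s\not\sim s+k$. Assumption 3(b) gives $c_*^k\le2\eta^{1/2}$. Given the past up to $s$, the event $|D_{s+k}|\le\eta^{1-\sigma}$ then has probability at most $C(\eta^{1/2}+\beta^k)^\delta\le C\eta^{c_2}$, with $c_2$ independent of $\sigma$. So a given pair has probability at most $C\rho\eta^{c_2-\sigma}$. Take $\sigma<c_2$ and sum over the pairs.

It follows that each burst is low and is the last element of its cluster, and that bursts are more than $4\ell$ apart. For a cluster that does not end in a burst, the product of its $\lambda_s$ has modulus at most $2R$.

**(G3)** *Every interval of length $T_0$ contains a burst, and meets at most $j:=\sigma\log(1/\eta)/\log(2R)$ clusters that contain a low time.*

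Cut time into blocks of length $\ell$. Mark a block if it contains a time with $|X_{t-\ell,t}|\le2a\eta$. This has probability at most $C\ell\rho$. By Bonferroni's inequality and the pair estimate above, a block contains a burst with probability at least $c\ell\rho$. Both kinds of events are independent along every third block.

So an interval of length $T_0/2$ has no burst with probability at most $\eta^{cc_1}$. An interval of length $2T_0$ has more than $j$ marked blocks with probability at most $3(CT_0\rho/j)^{j/3}$, which is negligible for small $c_1$. By (G2), the low times in a block belong to one cluster. A union bound over $\eta^{-o(1)}$ intervals proves (G3).

Now let $t\in[\ell,T+\ell]$ be a burst, and consider a subinterval of $[t+2\ell,t^+-\ell)$. Its complete clusters contribute at most $(2R)^j=\eta^{-\sigma}$ to the product of $|\lambda_s|$. At most two clusters with low times are cut by its endpoints. By (11) and (G1), each contributes at most $C\eta^{-\sigma}$. So (E1) applies with $Q=C\eta^{-3\sigma}$. For $7\sigma<1-\vartheta$ we get
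$$
|A_t-1|\le\eta^\sigma,\qquad|\tilde A_t-A_t|+|\tilde B_t-B_t|\le\eta^2.\tag{16}
$$
The second bound holds because resampling changes each factor by at most $C\beta^\ell\eta^{-2}$, while all subproducts have norm at most $C\eta^{-3\sigma}$.

**(G4)** *At every burst $t\in[\ell,T+\ell]$, we have $|g_{t-\ell}|\ge\kappa|x_{t-\ell}|$ and $|\tilde B_t|\ge\kappa/2$.*

Cut time into windows of length $k=\lceil\eta^{-3\sigma}\rceil$. By (10), a window is calm and has no burst within distance $4\ell$, except with probability $Ck\rho$. This is negligible when $3\sigma<\delta$.

In such a window, (E3) shows that $|g|<\kappa|x|$ cannot hold at two times more than $C\kappa/\eta$ apart. So it holds on a fraction at most $C\eta^\sigma$ of the window. Therefore
$$
\sum_{t=0}^T\mathbb P(|g_t|<\kappa|x_t|)\le T\eta^c.
$$
As $t+2\ell$ ranges over such a window, $t^+$ is constant. The same argument applied to the transposed products, together with stationarity, gives $\mathbb P(|B_t|<\kappa|A_t|)\le\eta^c$. The resampled row has the same law.

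By (15), we may multiply both bounds by the burst probability $C\rho$ and sum over $t$. Together with (16), this proves (G4).

**(G5)** *At every such burst, $|x_{t-\ell}+\tilde B_t\tilde\xi_tg_{t-\ell}|\ge\eta^{\sigma/2}|x_{t-\ell}|$.*

This follows from (15) and Lemma 4(b).

Let $\mathcal G$ be the event that (G1)–(G5) hold.

**Step 3: the effect of one burst.** Work on $\mathcal G$. Let $t\in[\ell,T+\ell]$ be a burst, and write $(x,g)$ for $W_{t-\ell}$. On $[t-\ell,t+2\ell)$, (G1), (G2) and (11) give
$$
\prod\hat\lambda_s=\tilde\xi_t\,(1+O(\ell\eta^\sigma)),\qquad\bar\xi\le C\eta^{-\sigma}|\tilde\xi_t|.
$$
By (E2) and $|x|\le|g|/\kappa$,
$$
g_{t+2\ell}=\tilde\xi_tg\,(1+O(\ell\eta^\sigma)),\qquad x_{t+2\ell}=x+O\big(\ell\eta|x|+\ell\eta^\sigma\kappa|\tilde\xi_tg|\big).
$$
Multiply by the row $(A_t,B_t)$. Using (16), then (G4), then (G5),
$$
x_{t^+-\ell}=x+\tilde B_t\tilde\xi_tg+O(\ell\eta^\sigma)\big(|x|+|\tilde B_t\tilde\xi_tg|\big)=(x+\tilde B_t\tilde\xi_tg)\big(1+O(\eta^{\sigma/3})\big).
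$$
Let $U(W)=\log\max\{|x|,\kappa|g|/2\}$. Then
$$
U(W_{t^+-\ell})-U(W_{t-\ell})\ge\Phi_t-C\eta^{\sigma/3},\qquad\Phi_t:=\log\frac{|x+\tilde B_t\tilde\xi_tg|}{\max\{|x|,|\tilde B_tg|\}}.\tag{17}
$$

**Step 4: averaging.** Let $Z$ be the sum of $\Phi_t$ over the bursts $t\in[\ell,T+\ell]$ with $|\tilde B_tg_{t-\ell}|>\eta^2|x_{t-\ell}|$. On $\mathcal G$ every burst in this range is counted, and their number is between $T/(2T_0)$ and $\eta^{-o(1)}$. By (15) and Lemma 4(a), (c),
$$
\mathbb EZ\ge\frac{\tau(\eta^{-2})}{\tau(R)}\,\mathbb E[\text{number of counted bursts}]\ge e^{-C\sqrt{\log(1/\eta)}}\frac{T}{4T_0}\ge e^{\frac12\log^{2/3}(1/\eta)}.
$$
Also $Z\le\sum_t\log(2|\tilde\xi_t|)\mathbf 1\{|\tilde\xi_t|\ge R\}$. By Lemma 4(a) and $\ell$-dependence, this sum has second moment $\eta^{-o(1)}$. Hence $\mathbb E[Z;\mathcal G]\ge\mathbb EZ-1$.

On $\mathcal G$, the inequalities (17) telescope from a time in $[0,T_0]$ to a time in $[T,T+T_0]$. The interval $[T,T+T_0]$ contains at most $\ell^2$ low times. At these $\|M_t\|\le1/\eta$, and at the other times $\|M_t\|\le1+C\eta$. Moreover $\big|U(W)-\log\|W\|\big|\le\ell$. Therefore
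$$
\log\|W_T\|\ge Z-\sum_{t<T_0}Y_t-C\ell^3\quad\text{on }\mathcal G,\qquad\log\|W_T\|\ge-\sum_{t<T}Y_t\quad\text{always.}
$$
Apply Lemma 5 to both sums, using the second bound on the complement of $\mathcal G$. We obtain
$$
\mathbb E\log\|W_T\|\ge e^{\frac12\log^{2/3}(1/\eta)}-C\ell^3,
$$
which proves (14) for small $\eta$. ∎

## C The Role of $\beta$

**Proof of Corollary 1.** By (2), each $(D_0)_{ii}$ either has a bounded density or equals $H_{ii}\ge\mu$. So Assumption 2 holds and Theorem 1 applies.

The measure $\nu_{1/2}$ is uniform, and a scaled copy of it is a convolution factor of $\nu_{2^{-1/k}}$. Shmerkin (2019, Theorem 1.3(ii)) proves that $\nu_\beta$ has a continuous density for all $\beta\in(2^{-1/2},1)$ outside a set of Hausdorff dimension zero. ∎

For the remark on rational parameters, Cheng et al. (2026) state the following. If $\lambda\in(1/2,1)$ is algebraic and $1/\lambda$ is not a Salem number, then $\nu_\lambda$ has an $L^2$ density exactly when its Rényi entropy rate of order $2$ exceeds $\log(1/\lambda)$. For rational $\lambda=\beta^2>1/2$, the signed sums of each length are distinct, so this rate is $\log2$. Then $\nu_\beta$ is a convolution of two $L^2$ densities, and its density is bounded.

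**Proof of Corollary 2.** For $H(a)$ we have $\zeta_t=a+z_{t,1}z_{t,2}$, $b=1/a$ and $\zeta_t+b\ge1$. It suffices to verify parts (a) and (b) of Assumption 3. Theorem 2 then gives $\eta_{\rm as}(0)=0$, and $\eta_{\rm as}(\alpha)\le\alpha^{1/(1+\varepsilon)}$ for small $\alpha$. The usual descent argument gives $\eta_{\rm as}(\alpha)\ge\alpha/L$.

For $\beta<1/2$, take $a=1$. Then $\zeta_t\in\{0,2\}$, so $\mathbb P(X_1=0)=1/2>\beta$, and every nonzero $X_k$ is at least $\beta^k$.

Now let $1/\beta\in(1,2)$ be a Pisot number, and put $\Sigma_k=\sum_{j=0}^{k-1}\pm\beta^j$. Distinct values of $\Sigma_k$ differ by at least $c\beta^k$ (Garsia, 1962), and $\nu_\beta$ is singular (Erdős, 1939). Suppose every nonzero value of every $\Sigma_k$ had probability at most $\beta^k$. Then also
$$
\mathbb P(\Sigma_k=0)\le2\,\mathbb P(\Sigma_{k+1}=\beta^k)\le2\beta^k.
$$
Every interval of length $\beta^k$ would have $\nu_\beta$-mass at most $C\beta^k$, contradicting singularity.

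By symmetry, there are therefore $k_0$ and $y>0$ with $\mathbb P(\Sigma_{k_0}=-y)>\beta^{k_0}$. The choice $a=y/\sum_{j<k_0}\beta^j$ gives (a). Since $a\in\mathbb Q(\beta)$, there is a positive integer $N$ such that $N^kX_k$ is always an algebraic integer of $\mathbb Q(\beta)$, with conjugates bounded by $C^k$. A nonzero algebraic integer has norm at least $1$ in modulus, which gives (b).

For $\beta=(\sqrt5-1)/2$, the sign patterns $(+,-,-,-,-)$, $(-,+,+,-,-)$ and $(-,+,-,+,+)$ all give $\Sigma_5=-\beta^2$. Since $3/32>\beta^5$, we may take $a=\beta^2/(2+\beta^2)=1/(4+\sqrt5)$. ∎

**Proof of Corollary 3.** Here $b=1$, and $\zeta_t$ is $1+z_{t,1}z_{t,2}$ times the batch average of the $o_j$. So $\zeta_t$ takes finitely many nonnegative values, and $\mathbb P(\zeta_t=0)=1-s/2$.

If $\beta<1-s/2$, Assumption 3 holds with $k_0=1$, and Theorem 2 applies.

Suppose $\beta\ge1-s/2$. The event $(D_0)_{11}<c\beta^k$ forces the last $k$ samples to vanish, which has probability at most $\beta^k$. Also $(D_0)_{22}\ge1$. So Assumption 2 holds, and Theorem 1 applies. ∎

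**Proof of Theorem 3.** Let $\eta\ge3\alpha$ and $M=I-\eta\operatorname{diag}(\alpha,1)^{-1}H(1)$. The eigenvalues of $M$ are real, distinct and less than $1$. The smaller is at most $1-\eta/\alpha\le-2$, so it is strictly dominant in modulus. Hence all matrices close enough to $M$ preserve a narrow double cone around its eigenvector, and expand the vectors of that cone by a factor of at least $1.9$.

Fix a large $k$. With probability at least $2^{-k-t}$, we have $\zeta_u=0$ for all $-k<u<t$. On this event the first $t$ update matrices are all close to $M$. So their product has mean squared norm at least $2^{-k}(1.9^2/2)^t$, which tends to infinity. Hence $\mathbb E[P(w_t)-P^*]$ is unbounded for at least one of the starting points $e_1,e_2$. ∎
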